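# Perturbation Resampling With Jittered Penalties Is Uniformly Consistent Around the Population Regularized Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation resampling is a convenient way to assess the variability of adaptive LASSO and one-step SCAD estimators. Its justification requires the nonzero coefficients to stay clear of the selection threshold, and known impossibility results rule out a direct uniform extension. We show that two changes remove this requirement. The thresholds of the penalty are jittered once at random, and the estimator is centered at its population counterpart, which agrees with the true coefficient vector to first order in the classical oracle setting. In fixed dimension, the perturbation distribution is then consistent uniformly over regular classes of possibly misspecified models, for nonsmooth losses and for the adaptive LASSO, $L_q$ and SCAD penalties. For one-step SCAD with a smooth convex loss, sub-Gaussian data and a well-conditioned Hessian, the same holds for each linear contrast when the number of predictors far exceeds the sample size $n$. With effective sparsity $s$, the penalty level must satisfy $(s/n)^{1/2}\ll\lambda\ll s^{-1/2}$, up to logarithmic factors. No minimum signal or irrepresentable condition is imposed. Gaussian examples show that both changes are necessary, and that the normal limit can fail for smaller $\lambda$.

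KEY WORDS: High dimensional regression; Randomized penalty; Resampling methods; Uniform consistency; Weak signals.

## 1. INTRODUCTION

A panel of candidate markers usually contains a few strong predictors, many irrelevant ones, and some whose effects are near the limit of detection. The adaptive LASSO (ALASSO; Zou 2006) and the one-step SCAD estimator (Fan and Li 2001; Zou and Li 2008) handle the first two groups well. The third group makes their sampling distributions hard to estimate.

Minnier, Tian and Cai (2010), building on Jin, Ying and Wei (2001), proposed refitting these estimators after multiplying each term of the loss by a random weight. They showed that this reproduces the oracle limit for general losses, even under misspecification, when the dimension and the true parameter are fixed.

Later work has improved the accuracy and the range of dimensions while keeping the signals separated from the threshold. Chatterjee and Lahiri (2013) and Das, Gregory and Lahiri (2019) obtained second-order accuracy in linear models under minimum signal conditions. Horowitz and Rafi (2024) treated nonlinear models with a fixed number of large coefficients and a remainder well below the threshold. Choudhury and Das (2026) studied high dimensional generalized linear models in which the LASSO recovers the support. Some restriction is unavoidable, because the distributions of such estimators cannot be estimated uniformly (Leeb and Pötscher 2006; Pötscher and Schneider 2009). Debiasing (Zhang and Zhang 2014) gives uniform inference, but for a different estimator that is not sparse.

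In this paper, we remove the separation requirement. There are two obstacles. The shrinkage bias cannot be estimated accurately enough, and the estimator has kinks at which even the shape of its distribution cannot be estimated. We remove the first by centering at the population version of the estimator, and the second by jittering the penalty. The resampling algorithm is unchanged. In fixed dimension, the jitter keeps all kinks away from the population solution. In high dimension many kinks may be crossed, and we show that their total effect on a contrast is negligible.

Several ingredients have precedents. Zhao, Witten and Shojaie (2021) justified naive inference after the LASSO by comparison with a noiseless LASSO, assuming margins that we do not assume. Cho and Russell (2024) randomly perturbed linear programs to make a naive bootstrap valid. Random penalty factors appear in Meinshausen and Bühlmann (2010), and randomization for selective inference in Tian and Taylor (2018). Our conditioning argument resembles the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). The use of a bounded hazard rate comes from online learning (Kalai and Vempala 2005; Abernethy, Lee and Tewari 2015).

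Section 2 describes the procedure and the main results. Section 3 gives examples showing what cannot be improved, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. RESAMPLING PROCEDURES

Let $\mathcal X=\{\mathcal D_i=(y_i,x_i),\ i\le n\}$ be i.i.d. from $P$, with $x_i\in\mathbb R^p$. For a loss $\mathcal L(\theta;\mathcal D)=\ell(y,\theta^\top x)$, put
$$M(\theta)=E\,\mathcal L(\theta;\mathcal D),\qquad \widetilde{\mathcal L}(\theta)=n^{-1}\sum_i\mathcal L(\theta;\mathcal D_i),\qquad \widetilde{\mathcal L}^*(\theta)=n^{-1}\sum_iG_i\mathcal L(\theta;\mathcal D_i).$$
The $G_i$ are i.i.d. positive weights, independent of the data, from a fixed law with mean and variance one. Let $\theta_0$ minimize $M$. The working model need not be correct.

Given an initial estimator $\widetilde\theta$, the regularized estimator is a minimizer
$$\widehat\theta\in\arg\min_\theta\Big\{\widetilde{\mathcal L}(\theta)+\sum_jw_j(\widetilde\theta_j)|\theta_j|\Big\}.\tag{1}$$
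We consider the weight functions
$$w_j(t)=\min\Big\{\lambda_j,\frac{(\mu_j-|t|)_+}{a-1}\Big\}\quad\text{(SCAD)},\qquad w_j(t)=\lambda_j\Big(\frac{\lambda}{|t|}\Big)^{\gamma}\quad\text{(power)},\tag{2}$$
where $a>2$, $0<\gamma\le1$ and $\infty\cdot0=0$. With $\lambda_j=\lambda$ and $\mu_j=a\lambda$, these give the usual one-step SCAD, the ALASSO ($\gamma=1$) and the one-step $L_q$ estimator ($\gamma=1-q$).

In fixed dimension, $\widetilde\theta$ minimizes $\widetilde{\mathcal L}$. In high dimension we use a LASSO initial estimator, as in Fan, Xue and Zou (2014), which minimizes $\widetilde{\mathcal L}(\theta)+\sum_j\widetilde\lambda_j|\theta_j|$.

We *jitter* the thresholds by setting
$$\lambda_j=\lambda(1+V_j),\qquad \mu_j=\lambda(a+V_j'),\qquad \widetilde\lambda_j=\lambda(1+V_j'').$$
The entries of $V=(V_j,V_j',V_j'')_{j\le p}$ are i.i.d. with density $f_n$ on $[-v_0,v_0]$, where $v_0=1/(4a)$, and are independent of everything else. They are drawn once. The SCAD weight then has knots at $\mu_j-(a-1)\lambda_j\ge3\lambda/4$ and at $\mu_j$.

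Replacing $\widetilde{\mathcal L}$ by $\widetilde{\mathcal L}^*$ in both stages, with the same $V$, gives the perturbed estimator $\widehat\theta^*$. Replacing it by $M$ gives a population initial value $\bar\theta$ and the *population regularized fit* $\theta_\lambda$. These depend on $P$ and $V$, but not on the data.

### 2.1 Regularity Conditions

Let $\mathcal P$ be a class of distributions and $K\ge1$ a constant. In fixed dimension we minimize over a compact set $\Omega$ and assume the following.

**C1.** The ball of radius $1/K$ about $\theta_0$ lies in $\Omega$. On this ball, $\nabla^2M$ has eigenvalues in $[1/K,K]$ and is uniformly equicontinuous over $\mathcal P$. Outside it, $M-M(\theta_0)$ is bounded away from zero uniformly over $\mathcal P$.

**C2.** $\sup_\Omega|\widetilde{\mathcal L}-M|$ and $\sup_\Omega|\widetilde{\mathcal L}^*-M|$ are $o_p(1)$ uniformly over $\mathcal P$.

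**C3.** There is a mean-zero quasi-derivative $\mathcal U(\mathcal D)$ with $\|\mathcal U\|^2$ uniformly integrable over $\mathcal P$. Put $Z=n^{-1}\sum_i\mathcal U(\mathcal D_i)$. For every $r_n\to0$, the function $\widetilde{\mathcal L}(\theta)-M(\theta)-Z^\top\theta$ has Lipschitz constant $o_p(n^{-1/2})$ on $\{\|\theta-\theta_0\|\le r_n\}$, uniformly over $\mathcal P$. The same holds with the weights $G_i$ inserted in $\widetilde{\mathcal L}$ and $Z$.

These are uniform counterparts of the conditions of Minnier et al. (2010), except that C3 compares any two points near $\theta_0$. The loss need not be convex or differentiable.

In high dimension we minimize over $\mathbb R^p$, allow $p$, $s\ge1$ and $\mathcal P$ to depend on $n$, and assume instead the following.

**C4.** $\ell(y,\cdot)$ has three continuous derivatives, with $0\le\ell''\le K$ and $|\ell'''|\le K$.

**C5.** The variables $\ell'(y,\theta_0^\top x)$ and $u^\top x$, for $\|u\|=1$, have sub-Gaussian norms at most $K$. The weights have sub-exponential norm at most $K$, and $\nabla^2M(\theta_0)\succeq I/K$.

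**C6.** $\sum_j\min(1,|\theta_{0j}|/\lambda)\le s$.

Condition C6 is a capped-$\ell_1$ condition as in Zhang and Zhang (2014). It holds for every $s$-sparse vector, whatever the sizes of its entries.

### 2.2 Uniform Validity

Define
$$S=\{j:\theta_{\lambda j}\ne0\ \text{or}\ w_j(\bar\theta_j)=0\},\qquad \Lambda=\operatorname{diag}\{\operatorname{sgn}(\theta_{\lambda j})\,w_j'(\bar\theta_j)\},$$
with $\Lambda_{jj}=0$ when $\theta_{\lambda j}=0$. Let $J_2$ be the inverse of the $S\times S$ block of $\nabla^2M(\theta_\lambda)$, padded with zeros. Define $J_1$ in the same way from $\nabla^2M(\bar\theta)$, using all coordinates in fixed dimension and the support of $\bar\theta$ in high dimension. Put
$$\varphi(\mathcal D)=-J_2(\mathcal U_2-\Lambda J_1\mathcal U_1),\qquad \Sigma_\lambda=\operatorname{cov}(\varphi\mid V).\tag{3}$$
In fixed dimension $\mathcal U_1=\mathcal U_2=\mathcal U$. In high dimension $\mathcal U_1=\nabla\mathcal L(\bar\theta;\mathcal D)$ and $\mathcal U_2=\nabla\mathcal L(\theta_\lambda;\mathcal D)$. The term containing $\Lambda$ reflects estimation of the penalty weights, and is absent from the oracle covariance.

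Let $\mathcal F_n$ be the law of $n^{1/2}(\widehat\theta-\theta_\lambda)$ given $V$, and let $\mathcal F_n^*$ be the law of $n^{1/2}(\widehat\theta^*-\widehat\theta)$ given $(\mathcal X,V)$. Write $\mathcal F_{n,c}$ and $\mathcal F^*_{n,c}$ for their projections on a unit vector $c$. Let $d$ denote the bounded Lipschitz distance.

**Theorem 1 (Fixed dimension).** *Assume C1–C3 and use either weight function in (2). Suppose that $\lambda\to0$ and $n^{1/2}\lambda/\|f_n\|_\infty\to\infty$. Then, uniformly over $\mathcal P$,*

1. $\operatorname{pr}(\widehat\theta_{S^c}=\widehat\theta^*_{S^c}=0)\to1$;
2. $E\,d\{\mathcal F_n,N(0,\Sigma_\lambda)\}+E\,d\{\mathcal F_n^*,N(0,\Sigma_\lambda)\}\to0$.

For a fixed $P$, the set $S$ is eventually the support of $\theta_0$. Moreover, $\theta_\lambda=\theta_0$ eventually for SCAD, and $\theta_\lambda-\theta_0=O(\lambda^{1+\gamma})$ for the power weights, which is $o(n^{-1/2})$ under oracle tuning. Theorem 1 then gives the conclusion of Minnier et al. (2010). It also covers every sequence of parameters approaching zero or a threshold.

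**Theorem 2 (High dimension).** *Assume C4–C6 and use the SCAD weights with the LASSO initial estimator. Let $L=\log(np)$ and $f_n(v)\propto\exp(-L^2|v|)$ on $[-v_0,v_0]$. There are an absolute constant $b$ and a constant $C=C(K,a)$ with the following property. If*
$$\delta_n=L^b\Big(\frac{s}{n\lambda^2}\Big)^{1/4}+\lambda s^{1/2}\to0,$$
*then for all large $n$, every $P\in\mathcal P$, every $j$ and every unit vector $c$,*

1. $\operatorname{pr}\{j\notin S,\ (\widehat\theta_j,\widehat\theta_j^*)\ne(0,0)\}\le C\delta_n$;
2. $E\,d\{\mathcal F_{n,c},N(0,c^\top\Sigma_\lambda c)\}+E\,d\{\mathcal F^*_{n,c},N(0,c^\top\Sigma_\lambda c)\}\le C\delta_n$;
3. $\|\theta_\lambda-\theta_0\|\le C\lambda s^{1/2}$, *and $\theta_\lambda=\theta_0$ if every nonzero $|\theta_{0j}|$ exceeds $C\lambda s^{1/2}$.*

Up to powers of $L$, a suitable $\lambda$ exists whenever $s\ll n^{1/2}$. This is the sparsity range that Das et al. (2019) allow in linear models with strong signals. The jitter is small, since it typically changes a threshold by a fraction of order $L^{-2}$.

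Let $\mathrm{CR}^{*Q}$ be the interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $c^\top\widehat\theta^*$.

**Corollary 1.** *In the setting of either theorem, take any sequences of distributions in $\mathcal P$ and of unit vectors $c$.*

1. *For each $\epsilon>0$,*
$$E\big[\,|\operatorname{pr}(c^\top\theta_\lambda\in\mathrm{CR}^{*Q}\mid V)-(1-\alpha)|\ I(c^\top\Sigma_\lambda c\ge\epsilon)\big]\to0.$$
*For the $j$th coordinate, $\operatorname{pr}(j\notin S,\ \mathrm{CR}^{*Q}\ne\{0\})\to0$.*
2. *$\mathcal F^*_{n,c}$ consistently estimates the law of $n^{1/2}c^\top(\widehat\theta-\theta_0)$ given $V$ if and only if $n^{1/2}c^\top(\theta_\lambda-\theta_0)\to0$ in probability.*

## 3. EXAMPLE: GAUSSIAN LINEAR MODELS

The next result uses the loss $(y-\theta^\top x)^2/2$. Its first two parts adapt the contiguity argument of Leeb and Pötscher (2006).

**Theorem 3.** *In parts 1 and 2, let $p=1$, $x=1$ and $y\sim N(\theta_0,1)$ with $|\theta_0|\le1$. Take $\Omega=[-2,2]$, the unpenalized initial estimator and either weight function, with $\lambda\to0$ and $n^{1/2}\lambda\to\infty$.*

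1. *Without jitter, no estimator of the law of $n^{1/2}\{\widehat\theta-m_n(\theta_0)\}$ is uniformly consistent in $d$, whatever the centering function $m_n$.*
2. *With any jitter, no estimator of the law of $n^{1/2}(\widehat\theta-\theta_0)$ given $V$ is uniformly consistent in $d$.*
3. *Let $p=s\le n^{1/3}$, $x\sim N(0,I)$ and $y\mid x\sim N(\theta_0^\top x,1)$. Use the estimator of Theorem 2 with any jitter density. If $n\lambda^2/\log n\to\infty$ and $n\lambda^2/s\to0$, then there are $\theta_0$ and unit vectors $c$ for which $n^{1/2}c^\top(\widehat\theta-\theta_\lambda)\to\infty$ in probability.*

Thus neither recentering nor jitter suffices alone. The lower limit $(s/n)^{1/2}$ on $\lambda$ is sharp, up to logarithmic factors, for the normal approximation in Theorem 2.

## 4. DISCUSSION

With jittered thresholds, the perturbation sample describes the variability of the regularized estimator uniformly over signal strengths. The resulting intervals refer to $\theta_\lambda$. When weak signals are present, this target includes shrinkage and depends on $V$, so the jitter should be fixed before the analysis and reported. Corollary 1 states exactly when the perturbation law can also be read as an approximation around $\theta_0$.

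The high dimensional result is restricted to smooth convex losses, SCAD weights and individual contrasts. We do not claim simultaneous coverage there, or second-order accuracy in either setting. Theorem 3 also leaves open whether $\mathcal F^*_{n,c}$ can track $\mathcal F_{n,c}$ for smaller $\lambda$, where the centered normal approximation fails.

## APPENDIX

### A.1 Justification in Fixed Dimension

It suffices to prove Theorem 1 along an arbitrary sequence in $\mathcal P$. Here $\bar\theta=\theta_0$. Write $w_j^0=w_j(\theta_{0j})$ and $g=\nabla M(\theta_\lambda)$.

*The population fit.* The penalty at $\theta_0$ tends to zero. By C1, $\theta_\lambda$ is therefore unique for large $n$, and $u=\theta_\lambda-\theta_0\to0$. Comparing criterion values gives
$$\|u\|^2/(2K)\le\sum_jw_j^0\min(|u_j|,|\theta_{0j}|)\le C\lambda(\|u\|+\lambda).$$
Indeed, $w_j^0\le C\lambda$ if $|\theta_{0j}|\ge\lambda$, and $w_j^0|\theta_{0j}|\le C\lambda^2$ otherwise. Hence $\|u\|+\|g\|\le C_0\lambda$.

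*Margins.* Choose $\rho_n$ with $n^{-1/2}\ll\rho_n\ll\lambda/\|f_n\|_\infty$. We claim that, with probability tending to one over $V$, each $j$ is of one of the following kinds:

- (i) $\theta_{\lambda j}=0$ and $w_j^0\ge|g_j|+\rho_n$;
- (ii) $|\theta_{\lambda j}|\ge\rho_n$ and, for SCAD, $|\theta_{0j}|$ is at least $\rho_n$ from both knots;
- (iii) the weight is SCAD and $|\theta_{0j}|\ge\mu_j+\rho_n$.

The knots have densities at most $\|f_n\|_\infty/\lambda$, so we may assume that they are at least $\rho_n$ from $|\theta_{0j}|$. Then $w_j^0=0$ gives (iii), $w_j^0=\infty$ gives (i), and $|\theta_{0j}|\ge(C_0+1)\lambda$ gives (ii). In the remaining case, $w_j^0$ has density at most $C\|f_n\|_\infty/\lambda$ on $(0,\infty)$.

In that case let $\theta^{[j]}$ minimize the population criterion subject to $\theta_j=0$, and put $g^{[j]}=\nabla M(\theta^{[j]})$. This point is within $o(1)$ of $\theta_0$ and does not depend on $(\lambda_j,\mu_j)$. Thus $w_j^0$ and $|g_j^{[j]}|$ differ by at least $K^3\rho_n$ with probability tending to one.

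If $w_j^0$ is the larger, then $\theta_\lambda=\theta^{[j]}$ and (i) holds. Otherwise $\theta_{\lambda j}\ne0$ and $|g_j|=w_j^0$. For $z=\theta_\lambda-\theta^{[j]}$, the optimality conditions in the other coordinates give
$$\|z\|^2/K\le z^\top(g-g^{[j]})\le z_j(g_j-g_j^{[j]})\le K|z_j|\,\|z\|.$$
Hence $K^3\rho_n\le|g_j-g_j^{[j]}|\le K\|z\|\le K^3|\theta_{\lambda j}|$, which is (ii).

*Expansion.* Fix any sequence of $V$ with these margins. The coordinates of kind (i) form $S^c$. Conditions C1–C3 give $\widetilde\theta-\theta_0=-J_1Z+o_p(n^{-1/2})$. The penalty at $\widetilde\theta$ tends to zero, so also $\widehat\theta-\theta_0=o_p(1)$.

Put $\widehat w_j=w_j(\widetilde\theta_j)$. The following statements hold with probability tending to one. For kind (iii), $\widehat w_j=0$. For kind (i), $\widehat w_j\ge|g_j|+\rho_n/2$, because $\min\{w_j,(C_0+1)\lambda\}$ has a bounded Lipschitz constant. For kind (ii), $w_j^0=|g_j|\le C_0\lambda$, so $w_j'=O(1)$ and $w_j''=O(1/\lambda)$ within $\rho_n$ of $\theta_{0j}$. Consequently, for kind (ii),
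$$\widehat w_j\operatorname{sgn}(\theta_{\lambda j})=-g_j-(\Lambda J_1Z)_j+o_p(n^{-1/2}).$$

Let $\theta^\dagger=\theta_\lambda-J_2(Z-\Lambda J_1Z)$. For the criterion $M(\theta)+Z^\top\theta+\sum_j\widehat w_j|\theta_j|$, this point satisfies the optimality conditions strictly on $S^c$ and up to $o_p(n^{-1/2})$ on $S$. Strong convexity and C3 give
$$0\ge\|\widehat\theta-\theta^\dagger\|^2/(2K)-o_p(n^{-1/2})\|\widehat\theta-\theta^\dagger\|.$$
Thus $\widehat\theta-\theta_\lambda=n^{-1}\sum_i\varphi(\mathcal D_i)+o_p(n^{-1/2})$. By C3 again, setting $\widehat\theta_{S^c}$ to zero would lower (1) by at least $\{\rho_n/2-O_p(n^{-1/2})\}\|\widehat\theta_{S^c}\|_1$. So $\widehat\theta_{S^c}=0$ with probability tending to one.

The same argument applies to $\widehat\theta^*$ under the joint law of the data and the weights. Therefore
$$n^{1/2}(\widehat\theta^*-\widehat\theta)=n^{-1/2}\sum_i(G_i-1)\varphi(\mathcal D_i)+o_p(1).$$
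The matrices in (3) are bounded. Uniform integrability gives the Lindeberg condition, as well as $\max_i\|\varphi(\mathcal D_i)\|=o_p(n^{1/2})$ and $n^{-1}\sum_i\varphi\varphi^\top(\mathcal D_i)-\Sigma_\lambda=o_p(1)$. The Lindeberg theorem, applied unconditionally and then given $\mathcal X$, completes the proof. ∎

### A.2 Justification in High Dimension

Write $A\lesssim B$ if $A\le CL^{b'}B$ for an absolute constant $b'$. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $np$. Put $\rho=L^4(s/n)^{1/2}$. For $b$ large enough, $\delta_n\to0$ implies $\rho/\lambda\to0$ and $L^5s/n^{1/2}\to0$.

We introduce the observations one at a time through the convex criteria
$$\mathcal L_i=M+n^{-1}\sum_{l\le i}\{G_l\mathcal L(\cdot\,;\mathcal D_l)-M\},\qquad0\le i\le n.$$
Then $\mathcal L_0=M$ and $\mathcal L_n=\widetilde{\mathcal L}^*$. The unperturbed estimator is the case $G_l\equiv1$.

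**Preliminaries.** By C4 and C5, $\nabla^2M$ is $C$-Lipschitz. Its eigenvalues therefore lie in $[1/(2K),C]$ on a ball $B$ of constant radius about $\theta_0$. For any penalty weights in $[0,2\lambda]$, moving from $\theta_0$ to $\theta_0+u$ lowers the penalty by at most
$$2\lambda\sum_j\min(|u_j|,|\theta_{0j}|)\le2\lambda s^{1/2}\|u\|+2\lambda^2s.$$
By convexity, both population solutions are within $C\lambda s^{1/2}$ of $\theta_0$, and the gradients of $M$ there have norm at most $C\lambda s^{1/2}$. If the nonzero coefficients exceed a large multiple of $\lambda s^{1/2}$, their SCAD weights vanish and $\theta_\lambda=\theta_0$. This proves part 3 of Theorem 2.

Let $\mathcal N=\mathcal N(V)$ be the set of coordinates at which either population gradient has magnitude at least $\lambda/4$. It contains both population supports, and $|\mathcal N|\le m/3$ for some $m=O(s)$.

Let $\mathcal E_i$ be the event that, for all $l\le i$:

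- (a) $G_l\le L^2$, $\|x_l\|_\infty\le L$ and $|\ell'(y_l,\theta_0^\top x_l)|\le L$;
- (b) at every $m$-sparse $\theta\in B$, the gradient and Hessian of $\mathcal L_l-M$, restricted to any $m$ coordinates, have norm at most $\rho$;
- (c) $n^{-1}\sum_{r\le l}|u^\top x_r|^3\le C$ for every $m$-sparse unit vector $u$.

This event depends only on the first $i$ observations and weights, and not on $V$. Its complement has negligible probability. To see this, recall that independent centered variables with $\psi_\nu$ norms at most $A$, where $\nu\le1$, satisfy
$$\operatorname{pr}\Big\{\Big|\sum_{l\le n}X_l\Big|>C_\nu A\big(\sqrt{nt}+t^{1/\nu}\big)\Big\}\le2e^{-t}$$
(Kuchibhotla and Chakrabortty 2022, Theorem 3.1). Take $t=sL^2$. For (b), use $\nu=1$ conditionally on the weights, and also for the partial sums of $G_l-1$. For (c), use $\nu=2/3$. Nets of mesh $(np)^{-C}$ have log-cardinality $O(sL)$, and (a) controls the discretization error.

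On $\mathcal E_i$, call a convex combination of $\mathcal L_0,\dots,\mathcal L_i$ *admissible*. For an admissible $F$, let $\theta^{(1)},\theta^{(2)}$ be the solutions of the two stages. Put $g^{(k)}=\nabla F(\theta^{(k)})$ and $H^{(k)}=\nabla^2F(\theta^{(k)})$.

**Lemma 1.** *For every $V$ and every admissible $F$, both solutions are unique, supported in $\mathcal N$, and within $C\rho$ of their population values. Also $|g_j^{(k)}|<\lambda/2$ for $j\notin\mathcal N$. The solutions are $C$-Lipschitz in each threshold, and Lipschitz along segments of admissible criteria.*

*Proof.* We use a primal–dual witness (Wainwright 2009). Solve both stages on $\mathbb R^{\mathcal N}$. Condition (b), local strong convexity and the 1-Lipschitz property of the SCAD weights put these solutions within $C\rho$ of the population ones. Outside $\mathcal N$ the gradient entries are then at most $\lambda/4+C\rho<\lambda/2$ in magnitude, while the penalty weights exceed $3\lambda/4$. So these are the unique global solutions. The Lipschitz statements follow from strong convexity on the union of two supports. ∎

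**Paths and kinks.** Consider an admissible segment $F_t=(1-t)F_0+tF_1$ that does not depend on $V$. Dots denote derivatives in $t$. Call $t$ *regular* if both of the following hold for every $j$:

- $\theta_j^{(1)}\ne0$, or $|g_j^{(1)}|<\widetilde\lambda_j$;
- $|g_j^{(2)}|<w_j(\theta_j^{(1)})$, or $|\theta_j^{(1)}|>\mu_j$, or else $\theta_j^{(2)}\ne0$ and $|\theta_j^{(1)}|$ is not a knot.

Let $S_1$ be the support of $\theta^{(1)}$. Define $S_2,\Lambda,J_1,J_2$ as we defined $S,\Lambda,J_1,J_2$ in Section 2.2, with $F_t$ in place of $M$. Near a regular time the *pattern* $(S_1,S_2,\Lambda)$ is constant, and the implicit function theorem makes the solutions twice differentiable.

Put $\xi^{(k)}=\nabla(F_1-F_0)(\theta^{(k)})$. Then $\dot\theta^{(1)}=-J_1\xi^{(1)}$ and $\dot\theta^{(2)}=-J_2(\xi^{(2)}+\Lambda\dot\theta^{(1)})$. For $Y=c^\top\theta^{(2)}$ this gives
$$\dot Y=-\sum_{k=1}^2h^{(k)\top}\xi^{(k)},\qquad h^{(k)}=J_kc^{(k)},\quad c^{(2)}=c,\quad c^{(1)}=-\Lambda h^{(2)}.\tag{A.1}$$
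Write $h=(h^{(1)},h^{(2)})$. For $j\in\mathcal N$ define
$$v_j=\sum_k\big\{|h_j^{(k)}|+|(c^{(k)}-H^{(k)}h^{(k)})_j|\big\},\qquad e_j=|\dot\theta_j^{(1)}|+|\dot g_j^{(1)}|+|\dot g_j^{(2)}|.$$
Then $\|h\|+\|v\|\le C$ and $\|e\|\le C\sum_k\|\xi^{(k)}_{\mathcal N}\|$. On $\mathcal E_i$, all derivatives used below are bounded by a fixed power of $np$. Events of negligible probability can therefore be ignored in their expectations.

**Lemma 2.** *For almost every $V$, the endpoints are regular and the number $N$ of irregular times is finite. Up to negligible terms,*
$$E_VN\lesssim\lambda^{-1}E_V\int_0^1\|e\|_1\,dt,$$
$$E_V\sum\|\text{jump of }h\|\lesssim\lambda^{-1}E_V\int_0^1\|e\|\,dt,$$
$$E_V\sum|\text{jump of }\dot Y|\lesssim\lambda^{-1}E_V\int_0^1\|e\|\,\|e\|_\infty\,dt,$$
*where the sums run over irregular times and $E_V$ averages over $V$ only.*

*Proof. Step 1: each kink solves an equation in one threshold.* At an irregular time, one of the following holds for some $j$:

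1. $\widetilde\lambda_j=|g_j^{(1)}|$, with $\theta_j^{(1)}=0$;
2. $\lambda_j=|g_j^{(2)}|$, with $\theta_j^{(2)}=0$ or $|\theta_j^{(1)}|$ at the first knot;
3. $\mu_j=|\theta_j^{(1)}|+(a-1)|g_j^{(2)}|$, with $\theta_j^{(2)}=0$;
4. $\mu_j=|\theta_j^{(1)}|$.

Fix $j$ and one of these cases, and let $\tau$ be the threshold on the left. Call its *free direction* upward in cases 1–3 and downward in case 4. At such a time, moving $\tau$ in the free direction preserves the optimality conditions.

Define the *extreme system* by moving $\tau$ to the end of its range in the free direction. Let $\Gamma(t)$ be the right side of the equation, computed in that system. It is Lipschitz in $t$ and does not depend on $\tau$. An irregularity of the given type implies $\Gamma(t)=\tau$.

Conversely, suppose $\tau$ equals $\Gamma(t)$ or lies on its free side. Then the actual and extreme solutions agree. In cases 1–3, the actual weight lies between the magnitude of the gradient entry and the extreme weight. In case 4, both weights vanish. If $\tau$ lies strictly on the free side, the solutions and their patterns agree in a neighborhood of $t$.

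*Step 2: counting crossings.* Let $q$ be the density of $\tau$, taken to be zero at the ends of its range. Condition on the other thresholds. The area formula for Lipschitz functions (Evans and Gariepy 1992, Section 3.3) gives
$$E_\tau\sum_{t:\Gamma(t)=\tau}\phi(t)=\int_0^1\phi(t)\,|\dot\Gamma(t)|\,q\{\Gamma(t)\}\,dt\tag{A.2}$$
for any measurable $\phi\ge0$ not depending on $\tau$. Thus $N<\infty$ almost surely. Also, the crossing times almost surely avoid any null set of times that does not depend on $\tau$. This includes the endpoints and the points where $\Gamma$ is not differentiable.

The same reasoning applies to the extreme system. Almost surely it has only finitely many irregular times caused by the other thresholds. An irregularity caused by the extreme threshold itself puts $\Gamma(t)$ outside the interior of the range of $\tau$. Hence the extreme system is almost surely regular at every crossing time. On either side of such a time, the actual pattern can differ from the extreme one only at coordinate $j$ of the stage $k$ concerned.

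*Step 3: sizes of the jumps.* Evaluate $h,v,e$ in the extreme system at a crossing time. Adding $j$ to $S_k$ changes $h^{(k)}$ by at most $C|(c^{(k)}-H^{(k)}h^{(k)})_j|$. Removing it changes $h^{(k)}$ by at most $C|h_j^{(k)}|$. Changing $\Lambda_{jj}$ contributes a further $Cv_j$ at most to $c^{(1)}$. Hence the jump of $h$ is at most $Cv_j$.

Let brackets denote a one-sided derivative in the actual system minus the derivative in the extreme system. For $t'$ near $t$, the extreme solution is the solution with threshold $\Gamma(t')$. Lemma 1 therefore gives $\|[\dot\theta^{(k)}]\|\le C|\dot\Gamma|\le Ce_j$. Moreover,
$$[\dot Y]=c^{(k)\top}[\dot\theta^{(k)}],\qquad H^{(k)}[\dot\theta^{(k)}]=[\dot g^{(k)}].$$
For $l\ne j$, we have $[\dot\theta_l^{(k)}]=h_l^{(k)}=0$ if $l\notin S_k$, and $[\dot g_l^{(k)}]=(c^{(k)}-H^{(k)}h^{(k)})_l=0$ if $l\in S_k$. Thus
$$[\dot Y]=(c^{(k)}-H^{(k)}h^{(k)})_j\,[\dot\theta_j^{(k)}]+h_j^{(k)}[\dot g_j^{(k)}],$$
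and the jump of $\dot Y$ is at most $Cv_je_j$.

*Step 4: return to the actual system.* The jitter density satisfies $f_n(v)=L^2\operatorname{pr}(V_1>|v|)+f_n(v_0)$ for $|v|<v_0$, and $f_n(v_0)$ is negligible. Up to a negligible term, it follows that
$$q(\Gamma)\le L^2\lambda^{-1}\operatorname{pr}_\tau(\tau\text{ is strictly on the free side of }\Gamma)\ I\{q(\Gamma)>0\}.$$
On the event inside this probability, the extreme and actual systems agree near $t$. Also $q(\Gamma)>0$ then forces $j\in\mathcal N$, by Lemma 1.

Apply (A.2) with $\phi=1$, $v_j$ and $v_je_j$, and sum over coordinates and cases. The resulting integrands are $\sum_je_j$, $\sum_jv_je_j$ and $\sum_jv_je_j^2$, all evaluated in the actual system. Since $\|v\|\le C$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Adding one observation.** Work on $\mathcal E_i$ with the segment from $\mathcal L_{i-1}$ to $\mathcal L_i$. Given $V$, the derivative $\ell'$ for observation $i$ at either population solution is $\lesssim1$ outside a negligible event. Along the segment, its argument differs from the population one by at most $CLs^{1/2}\rho=o(1)$. Hence
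$$\|\xi^{(k)}_{\mathcal N}\|+\|\dot\theta^{(k)}\|+\|e\|\lesssim s^{1/2}/n.\tag{A.3}$$
Lemma 2 gives $\operatorname{pr}(N>0,\mathcal E_i)\lesssim s/(n\lambda)\le s^{-1/2}$.

At $t=0$, each derivative entering $e_j$ is a linear form in $(\xi^{(1)},\xi^{(2)})$. Its coefficient vector has bounded norm and is determined by $V$ and the first $i-1$ observations and weights. The same is true of $h$. So, outside a negligible event,
$$n\|e\|_\infty+\max_k|x_i^\top h^{(k)}|\lesssim1\tag{A.4}$$
at $t=0$.

At regular times, (a), (c) and (A.3) give $\|\dot H^{(k)}_{\mathcal N\mathcal N}\|\lesssim s/n$ and $\|\dot\xi^{(k)}_{\mathcal N}\|\lesssim s^{3/2}/n^2$. As $s^{3/2}\le n$, the bound (A.4) persists along the whole segment when $N=0$. When $N>0$, its left side is still $\lesssim s^{1/2}$. Since that event has probability $\lesssim s^{-1/2}$, (A.4) holds in expectation at every $t$.

The SCAD weights are affine between knots. At regular times, $\ddot Y$ is therefore given by (A.1) with $\xi^{(k)}$ replaced by
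$$\nabla^3F_t(\theta^{(k)})[\dot\theta^{(k)},\dot\theta^{(k)}]+2\nabla^2(F_1-F_0)(\theta^{(k)})\,\dot\theta^{(k)}.$$
Thus $|\ddot Y|\lesssim sn^{-2}(1+\max_k|x_i^\top h^{(k)}|)$.

Let $Y_i$ and $h_i$ denote the values of $Y$ and $h$ at $\mathcal L_i$, and let $\Delta_i$ be $\dot Y$ at the start of this segment. The error $Y_i-Y_{i-1}-\Delta_i$ is bounded by the total variation of $\dot Y$. The bound on $\ddot Y$ and Lemma 2 yield
$$E\{|Y_i-Y_{i-1}-\Delta_i|\,I(\mathcal E_i)\}\lesssim\frac{s}{n^2}+\frac{s^{1/2}}{n^2\lambda}\lesssim\frac{s^{1/2}}{n^2\lambda}.\tag{A.5}$$

**Summing the increments.** On $\mathcal E_{i-1}$, now use the segment from $M$ to $\mathcal L_{i-1}$. There $\|e\|\le C\rho$, and $\|\dot h\|\lesssim\rho$ at regular times. Lemma 2 and the boundedness of $h$ give
$$E\{\|h_{i-1}-h_0\|^2I(\mathcal E_{i-1})\}\lesssim\rho/\lambda.$$

Put $\Delta_i^0=n^{-1}c^\top\{G_i\varphi(\mathcal D_i)-E(\varphi\mid V)\}$. This is $\Delta_i$ with $h$ and the two solutions replaced by their population values. Given $V$, the variables $I(\mathcal E_{i-1})(\Delta_i-\Delta_i^0)$ are martingale differences. By C4, C5 and Lemma 1, their conditional variances are at most $Cn^{-2}(\|h_{i-1}-h_0\|^2+\rho^2)$. Together with (A.5), this proves
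$$E\min\Big\{1,\ n^{1/2}\Big|c^\top(\widehat\theta^*-\theta_\lambda)-\sum_i\Delta_i^0\Big|\Big\}\lesssim\Big(\frac{s}{n\lambda^2}\Big)^{1/4}.\tag{A.6}$$
The same bound holds for $\widehat\theta$ with $G_i\equiv1$. Subtracting shows that the linear term of $n^{1/2}c^\top(\widehat\theta^*-\widehat\theta)$ is $n^{-1/2}\sum_i(G_i-1)c^\top\varphi(\mathcal D_i)$.

By Lindeberg replacement and smoothing, a sum of independent centered variables $X_i$ is within $C(\sum_iE|X_i|^3)^{1/3}$ in $d$ of the centered normal law with the same variance. For both linear terms, this contributes $Cn^{-1/6}$ in expectation.

The conditional standard deviation of the perturbed linear term differs from $(c^\top\Sigma_\lambda c)^{1/2}$, in expectation, by at most $Cn^{-1/4}+E\|E(\varphi\mid V)\|$. The last term is at most $C\lambda s^{1/2}$ by the bound on the population gradients. Since $\delta_n\ge n^{-1/6}$, part 2 follows.

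For part 1, suppose that $j\notin S$ and that one of the two estimates is nonzero. On the corresponding event $\mathcal E_n$, Lemma 1 gives
$$0\le w_j(\bar\theta_j)-|\nabla_jM(\theta_\lambda)|\le C\rho.$$
Here $\theta_\lambda$ is also the population solution constrained by $\theta_j=0$, which does not depend on $(\lambda_j,\mu_j)$. Given the other thresholds, $w_j(\bar\theta_j)$ has density $\lesssim1/\lambda$ on $(0,\infty)$. The probability is therefore $\lesssim\rho/\lambda$. This proves Theorem 2. ∎

### A.3 Justification of the Confidence Regions and the Examples

*Proof of Corollary 1.* The variances $c^\top\Sigma_\lambda c$ are bounded. When they are also at least $\epsilon$, convergence in $d$ implies convergence of distribution functions and of quantiles. Symmetry of the normal law then gives the coverage statement. The statement for $j\notin S$ follows from part 1 of either theorem and Markov's inequality.

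Changing the center to $\theta_0$ translates $\mathcal F_{n,c}$ by $n^{1/2}c^\top(\theta_\lambda-\theta_0)$. Normal laws of bounded variance approach their translates in $d$ if and only if the translations tend to zero. ∎

*Proof of Theorem 3.* In parts 1 and 2, $\widehat\theta=\operatorname{sgn}(\bar y)\{|\bar y|-w_1(\bar y)\}_+$ with probability tending to one.

For part 1, take $\theta_0=\lambda+rn^{-1/2}$ with $r\in\{0,1\}$. Then $n^{1/2}\widehat\theta$ converges in law to $\kappa(r+\zeta)_+$, where $\zeta\sim N(0,1)$ and $\kappa$ is $1+\gamma$ or $a/(a-1)$. The two data distributions are mutually contiguous. An estimator consistent under both would force the two target laws to merge, so the two limits would be translates of each other. This is impossible because their atoms have different masses.

For part 2, take $\theta_0=rn^{-1/2}$. Then $\widehat\theta=0$ with probability tending to one, uniformly in $V$. The target laws tend to point masses at $0$ and $-1$, and the same contiguity argument applies.

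For part 3, the pigeonhole principle gives $t_0\in[\lambda(1-v_0),\lambda(1+v_0)]$ and a constant $c_0>0$ with
$$\operatorname{pr}(|\lambda_j-t_0|\le n^{-1/2})\ge c_0/(n^{1/2}\lambda).$$
Set every $\theta_{0j}=t_0$, and let $c=s^{-1/2}(1,\dots,1)^\top$.

The sample Gram matrix is $I+O_p\{(s/n)^{1/2}\}$ in operator norm. The negative score at $\theta_0$ can be written as $n^{-1/2}\{1+O_p(n^{-1/2})\}\zeta$ with $\zeta\sim N(0,I)$. Both stages are within $O_p(\lambda s^{1/2})$ of $\theta_0$. Replacing the Gram matrix by $I$ and the scalar factor by one therefore changes them by $O_p(\lambda sn^{-1/2})=o_p(n^{-1/2})$.

In the resulting orthogonal problem, $n^{-1/2}\|\zeta\|_\infty=o_p(\lambda)$. With probability tending to one, all initial estimates lie below the first knot. With $t_j=n^{1/2}(t_0-\lambda_j)$, we obtain
$$n^{1/2}c^\top(\widehat\theta-\theta_\lambda)=s^{-1/2}\sum_j\{(t_j+\zeta_j)_+-(t_j)_+\}+o_p(1).$$
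The summands are independent with variance at most one. Their conditional means given $t_j$ are nonnegative, and are bounded away from zero when $|t_j|\le1$. The normalized sum thus has variance at most one and mean at least a constant multiple of $\{s/(n\lambda^2)\}^{1/2}\to\infty$. ∎

## REFERENCES

Abernethy, J., Lee, C., and Tewari, A. (2015), "Fighting Bandits With a New Kind of Smoothness," *Advances in Neural Information Processing Systems*, 28.

Chatterjee, A. and Lahiri, S. N. (2013), "Rates of Convergence of the Adaptive LASSO Estimators to the Oracle Distribution and Higher Order Refinements by the Bootstrap," *The Annals of Statistics*, 41, 1232–1259.

Cho, J. and Russell, T. M. (2024), "Simple Inference on Functionals of Set-Identified Parameters Defined by Linear Moments," *Journal of Business & Economic Statistics*, 42, 563–578.

Choudhury, M. and Das, D. (2026), "High Dimensional Gaussian and Bootstrap Approximations in Generalized Linear Models," arXiv:2601.09925.

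Das, D., Gregory, K., and Lahiri, S. N. (2019), "Perturbation Bootstrap in Adaptive Lasso," *The Annals of Statistics*, 47, 2080–2116.

Evans, L. C. and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, Boca Raton: CRC Press.

Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J., Xue, L., and Zou, H. (2014), "Strong Oracle Optimality of Folded Concave Penalized Estimation," *The Annals of Statistics*, 42, 819–849.

Horowitz, J. L. and Rafi, A. (2024), "Bootstrap Based Asymptotic Refinements for High-Dimensional Nonlinear Models," arXiv:2303.09680.

Jin, Z., Ying, Z., and Wei, L. J. (2001), "A Simple Resampling Method by Perturbing the Minimand," *Biometrika*, 88, 381–390.

Kalai, A. and Vempala, S. (2005), "Efficient Algorithms for Online Decision Problems," *Journal of Computer and System Sciences*, 71, 291–307.

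Kuchibhotla, A. K. and Chakrabortty, A. (2022), "Moving Beyond Sub-Gaussianity in High-Dimensional Statistics: Applications in Covariance Estimation and Linear Regression," *Information and Inference*, 11, 1389–1456.

Leeb, H. and Pötscher, B. M. (2006), "Performance Limits for Estimators of the Risk or Distribution of Shrinkage-Type Estimators, and Some General Lower Risk-Bound Results," *Econometric Theory*, 22, 69–97.

Meinshausen, N. and Bühlmann, P. (2010), "Stability Selection," *Journal of the Royal Statistical Society, Series B*, 72, 417–473.

Minnier, J., Tian, L., and Cai, T. (2010), "A Perturbation Method for Inference on Regularized Regression Estimates," Harvard University Biostatistics Working Paper 119. Published (2011) in *Journal of the American Statistical Association*, 106, 1371–1382.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987), "Matching Is as Easy as Matrix Inversion," *Combinatorica*, 7, 105–113.

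Pötscher, B. M. and Schneider, U. (2009), "On the Distribution of the Adaptive LASSO Estimator," *Journal of Statistical Planning and Inference*, 139, 2775–2790.

Tian, X. and Taylor, J. (2018), "Selective Inference With a Randomized Response," *The Annals of Statistics*, 46, 679–710.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models," *Journal of the Royal Statistical Society, Series B*, 76, 217–242.

Zhao, S., Witten, D., and Shojaie, A. (2021), "In Defense of the Indefensible: A Very Naïve Approach to High-Dimensional Inference," *Statistical Science*, 36, 562–577.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.

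Zou, H. and Li, R. (2008), "One-Step Sparse Estimates in Nonconcave Penalized Likelihood Models," *The Annals of Statistics*, 36, 1509–1533.
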